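\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{definition*}{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cA}{\mathcal{A}}

\begin{document}

\title{\textbf{Below Fisher Width: Minimax Generalization Bounds\\
for Convex and Nonconvex Fisher-Lipschitz Losses}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ky (2026) proved that, for a loss that is $L$-Lipschitz in the Fisher metric on a
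parameter set $T$, the uniform gap between empirical and population risk is at most
of order $L\,w_G(T)/\sqrt n$, where $w_G(T)$ is the Fisher width.

We replace this bound by one that is optimal, up to universal constants, for every
compact set, every sample size, and every weak-convexity parameter
$\rho\in[0,\infty]$ of the loss. The value $\rho=\infty$ imposes no additional
condition, and the new bound implies the earlier one. A matching lower bound holds
for all estimators of the risk.

For convex losses the correct complexity is not the width, however large the sample.
It is a finite-sample form of Talagrand's functional $\gamma_{2,2}$, in which the
contributions of different scales are added in squares. On a Euclidean ball, the
trace of the Fisher matrix is thereby replaced by $\max_{j\le n}j\lambda_j$, where
$\lambda_1\ge\lambda_2\ge\cdots$ are its eigenvalues. Both bounds rest on a
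construction of chaining partitions whose cells at distant levels are almost
orthogonal.
\end{abstract}

\section{Introduction}

\subsection{Uniform Deviations in Fisher Geometry}

A basic question of learning theory is how accurately $n$ observations determine the
risk $R(\theta)=\E\,\ell(\theta;z)$ over a whole parameter set $T\subset\R^d$. In a
statistical model it is natural to measure the regularity of $\ell$ in the norm
$\|h\|_{G_0}=(h^\top G_0h)^{1/2}$, where $G_0\succ0$ is the Fisher matrix at a base
point. \citet{Ky2026a} introduced the Fisher width
\[
w_{G_0}(T)=w(G_0^{1/2}T),
\qquad
w(S)=\E_{g\sim\mathcal N(0,I_d)}\sup_{v\in S}\langle g,v\rangle .
\]
The main theorem of that paper concerns losses that are $L$-Lipschitz for
$\|\cdot\|_{G_0}$, vanish at $0\in T$, and take values in $[0,B]$. It states that,
with probability at least $1-\delta$, the empirical risk $\widehat R_n$ satisfies
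\begin{equation}\label{eq:ky}
\sup_{\theta\in T}|R(\theta)-\widehat R_n(\theta)|
\le
\frac{CL\,w_{G_0}(T-T)}{\sqrt n}+B\sqrt{\frac{\log(1/\delta)}{2n}} .
\end{equation}

By the majorizing measure theorem, the width is a sum of contributions from all
scales of $T$, and \eqref{eq:ky} charges the full Lipschitz constant at each of them.
A convex loss is more constrained. One subgradient at $\theta$ limits how much the
loss can decrease from $\theta$ at all scales at once. If different scales occupy
nearly orthogonal directions, they must share the length of this one vector. We show
that every set can be decomposed so that this happens, and that the resulting bound
cannot be improved. It involves the following quantities.

\begin{definition*}[Multiscale Fisher complexities]
Let $K=\lfloor\log_2n\rfloor$. A sequence of nonempty sets $T_k\subset\R^d$ is
\emph{admissible} if $|T_0|=1$ and $|T_k|\le2^{2^k}$. For $L>0$ and
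$\rho\in[0,\infty]$ put $\omega(r)=\min\{Lr,\rho r^2\}$, with $\omega(r)=Lr$ if
$\rho=\infty$. Define
\begin{align*}
Q_n(T)&=\inf_{(T_k)}\sup_{t\in T}
\Bigl(\sum_{k=0}^K2^k\dist(t,T_k)^2\Bigr)^{1/2},\\
W_n(T)&=\inf_{(T_k)}\sup_{t\in T}
\sum_{k=0}^K2^{k/2}\,\omega\bigl(\dist(t,T_k)\bigr),
\end{align*}
where distances are taken in $\|\cdot\|_{G_0}$ and the infima run over admissible
sequences. Finally, set
\[
\Psi_n(T)=\frac{L\,Q_n(T)+W_n(T)}{\sqrt n}.
\]
\end{definition*}

The parameter $\rho$ bounds the negative curvature of the loss relative to $G_0$.
Convex losses have $\rho=0$, and then $W_n(T)=0$. The losses covered by
\eqref{eq:ky} correspond to $\rho=\infty$.

\subsection{Main Contributions}

\begin{itemize}
\item[(C1)] We prove that the first term of \eqref{eq:ky} can be replaced by
$C\Psi_n(T)$ (Theorem~\ref{thm:upper}). Up to a universal constant the new term is
never larger, and it can be smaller by an unbounded factor. For convex losses it is
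$CLQ_n(T)/\sqrt n$.

\item[(C2)] We prove a matching minimax lower bound for all $T$, $n$, $\rho$ and
$\delta\le1/16$ (Theorem~\ref{thm:lower}). The set $T$ need not be convex or
symmetric, and the bound applies to every estimator of the risk.

\item[(C3)] We show that any admissible sequence can be turned, at constant cost,
into partitions whose cells at distant levels are almost orthogonal
(Proposition~\ref{prop:partitions}). This is the main tool for both bounds.

\item[(C4)] We evaluate the rate on $T=rB_2^d$ (Theorem~\ref{thm:ball}). There
\eqref{eq:ky} has order $Lr\sqrt{\Tr(G_0)/n}$, while the minimax rates are
\[
\frac{Lr}{\sqrt n}\Bigl(\sum_{j\le n}\lambda_j\Bigr)^{1/2}
\ \text{ for general losses},
\qquad
\frac{Lr}{\sqrt n}\Bigl(\max_{j\le n}j\lambda_j\Bigr)^{1/2}
\ \text{ for convex losses}.
\]
\end{itemize}

\subsection{Related Work}

\paragraph{Fisher width.}
Besides \eqref{eq:ky}, \citet{Ky2026a} computes the asymptotic gap for exponential
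families on a Euclidean ball. \citet{Ky2026b} proves a finite-sample lower bound of
order $r\sqrt{d/n}$ for each sufficiently regular loss on a Fisher ball of small
radius $r$, and notes that this covers neither arbitrary sets nor a minimax
characterization. Our results give such a characterization for arbitrary sets.

\paragraph{Lipschitz classes.}
Uniform laws for Lipschitz random functions go back to \citet{JainMarcus1975}.
Width bounds follow from generic chaining \citep{Talagrand2014} or from vector
contraction \citep{Maurer2016}. These arguments use only the Lipschitz constant. At
$\rho=\infty$ our upper bound is ordinary chaining stopped at level $K$, and we claim
no novelty for that step. The new upper bounds are those for $\rho<\infty$.

\paragraph{Stochastic convex optimization.}
\citet{SSSS2009} showed that uniform convergence can fail for convex Lipschitz losses
in high dimension. The closest lower bound to ours is due to \citet{Feldman2016}. He
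proved that uniform accuracy $\varepsilon$ on the Euclidean unit ball requires order
$d/\varepsilon^2$ observations, so that convexity does not help on this set. His
losses are random maxima of affine functions indexed by one packing, and our
construction extends his idea to many scales. \citet{CLY2024} use convexity to prove
faster rates for empirical risk minimizers, which is a different quantity from the
uniform gap. We show that on anisotropic sets convexity improves the uniform gap
itself, and we determine by how much.

\paragraph{Chaining functionals and trees.}
The functional $\gamma_{2,2}$ and its evaluation on ellipsoids are due to Talagrand,
who applied such functionals to matching problems \citep[Chapter~4]{Talagrand2014}.
Extracting a well-separated tree from a measure is a classical part of this theory;
see \citet{Talagrand1987}, \citet{MendelNaor2013} and \citet{Borst2021}. Measures
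that equalize a chaining functional appear in \citet{Bednorz2012}. Our slowly varying
radii are frequency envelopes, a standard device of harmonic analysis. What we add
is the near-orthogonality between levels and its use with subgradients. We are not
aware of an earlier characterization of uniform deviations of convex losses by
$\gamma_{2,2}$.

\section{Multiscale Fisher Complexities}

\subsection{Conventions and Classical Tools}

Throughout, $T$ is compact, contains $0$, and has Fisher diameter $D>0$. The letters
$c,C$ denote positive universal constants, and $\asymp$ is equivalence up to such
constants. The map $\theta\mapsto G_0^{1/2}\theta$ turns the Fisher norm and its dual
into the Euclidean norm $\|\cdot\|$. In all proofs we apply this map and take
$G_0=I_d$.

We use three published results. Admissible sequences in (F1) and (F2) are infinite.
\begin{itemize}
\item[(F1)] \emph{Majorizing measure theorem} \citep[Theorem~2.4.1]{Talagrand2014}.
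Every compact $S\subset\R^d$ has an admissible sequence with
$\sup_{t\in S}\sum_{k\ge0}2^{k/2}\dist(t,T_k)\le Cw(S)$.

\item[(F2)] \emph{Ellipsoid theorem} \citep[Section~4.1]{Talagrand2014}. An ellipsoid
$\mathcal E$ with semiaxes $a_1\ge a_2\ge\cdots$ has an admissible sequence with
$\sup_{t\in\mathcal E}\sum_{k\ge0}2^k\dist(t,T_k)^2\le C\max_jja_j^2$.

\item[(F3)] \emph{Dual Sudakov inequality} (\citealp{PajorTJ1986};
\citealp[Section~3.3]{LedouxTalagrand1991}). For any seminorm $\|\cdot\|_*$ and
$\varepsilon>0$, the ball $B_2^d$ can be partitioned into at most
$\exp(C(\E\|g\|_*)^2/\varepsilon^2)$ sets of $\|\cdot\|_*$-diameter at most
$\varepsilon$.
\end{itemize}

We also record the usual union bound behind chaining.

\begin{lemma}[Union bound over levels]\label{lem:union}
For $0\le k\le K$, let $\mathcal X_k$ be a family of at most $\exp(C2^k)$ random
variables $X$, each with a scale $s_X\ge0$ such that
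$\Pr(|X|>us_X)\le2e^{-u^2/2}$ for all $u>0$. There is a random variable $M\ge0$ with
$\E M\le C'$ such that, almost surely, $|X|\le M2^{k/2}s_X$ for all $k$ and all
$X\in\mathcal X_k$. Here $C'$ depends only on $C$.
\end{lemma}

\begin{proof}
The smallest such $M$ satisfies
$\Pr(M>u)\le\sum_{k\ge0}2\exp(2^k(C-u^2/2))$. Integrate over $u\ge2\sqrt{C+1}$.
\end{proof}

\subsection{Basic Properties}

The function $\sqrt\omega$ is concave, nondecreasing and zero at the origin. It is
therefore subadditive, and
\begin{equation}\label{eq:quasi}
\omega(a+b)\le2\omega(a)+2\omega(b).
\end{equation}

\begin{lemma}[Comparison with Fisher width]\label{lem:compare}
For every $\rho$,
\[
D/2\le Q_n(T)\le Cw_{G_0}(T),
\qquad
\omega(D)/4\le W_n(T)\le CLw_{G_0}(T).
\]
If $\rho=\infty$, then $LQ_n(T)\le W_n(T)\le\sqrt{K+1}\,LQ_n(T)$. If moreover $T$
lies in a subspace of dimension at most $n$, then $W_n(T)\asymp Lw_{G_0}(T)$.
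\end{lemma}

\begin{proof}
The lower bounds in the display come from the term $k=0$ and \eqref{eq:quasi}. The
upper bounds come from (F1). The next claim compares the $\ell_1$ and $\ell_2$ norms
on $\R^{K+1}$.

For the last claim, project an admissible sequence onto the subspace and let $g$ be
standard Gaussian there. Let $\pi_k(t)$ be a nearest point to $t$ in $T_k$. Apply
Lemma~\ref{lem:union} to the variables $\langle g,\pi_k(t)-\pi_{k-1}(t)\rangle$. Since
$2^K>n/2$,
\[
\langle g,t-\pi_0(t)\rangle
\le C\Bigl(M+\frac{\|g\|}{\sqrt n}\Bigr)\sum_{k=0}^K2^{k/2}\dist(t,T_k).
\]
The point $\pi_0(t)$ does not depend on $t$, and $\E\|g\|\le\sqrt n$. Hence
$Lw(T)\le CW_n(T)$.
\end{proof}

\section{Structural Properties}

We treat the two functionals together. The \emph{quadratic case} means $\phi(r)=r$
and $\beta=2$. The \emph{additive case} means $\phi=\omega$, $\rho>0$ and $\beta=1$.
Write $d_\phi(s,t)=\phi(\|s-t\|)$. In both cases $\sqrt{d_\phi}$ is a metric. The
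symbol $\|\cdot\|_\beta$ denotes the $\ell_\beta$ norm of a finite sequence, and all
levels range over $0,\ldots,K$.

\begin{proposition}[Almost orthogonal partitions]\label{prop:partitions}
Let $S\subset T$, let $(T_k)$ be admissible, and let $\Gamma>0$. Suppose that
functions $e_k$ on $S$ satisfy
\begin{equation}\label{eq:input}
\phi(\dist(t,T_k))\le e_k(t),
\qquad
\bigl\|(2^{k/2}e_k(t))_k\bigr\|_\beta\le\Gamma
\qquad(t\in S).
\end{equation}
Then there are positive functions $r_k\ge e_k$, partitions $\cA_k$ of $S$, and
numbers $r(A)$ for $A\in\cA_k$, with the following properties.
\begin{itemize}
\item[(P1)] We have $\|(2^{k/2}r_k(t))_k\|_\beta\le44\Gamma$ and
$2^{k/2}r_k(t)\le2^{|k-j|/10}\,2^{j/2}r_j(t)$ for all $j,k$. In particular,
\[
2^{-3(k-j)/5}r_j(t)\le r_k(t)\le2^{-2(k-j)/5}r_j(t)\qquad(j\le k).
\]
\item[(P2)] We have $\log_2|\cA_k|\le C_12^k$ with $C_1$ universal. If
$t\in A\in\cA_k$, then $r_k(t)\le r(A)\le2r_k(t)$, and $A$ has $d_\phi$-diameter at
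most $4r(A)$.
\item[(P3)] In the quadratic case, each cell $A$ has diameter at most $2r(A)$. For all
$A\in\cA_j$, $A'\in\cA_k$, $x\in A-A$ and $y\in A'-A'$,
\[
|\langle x,y\rangle|\le9\cdot2^{-|k-j|/5}\,r(A)\,r(A').
\]
\end{itemize}
The partitions need not be nested, and each cell is regarded as labelled by its level.
\end{proposition}

\begin{proof}
\noindent\textbf{Step 1: Slowly varying radii.}
Define $r_k$ by
\[
2^{k/2}r_k(t)=\max\Bigl\{2^{-k/10}\Gamma,\ \max_m2^{-|k-m|/10}\,2^{m/2}e_m(t)\Bigr\}.
\]
Each term changes by a factor at most $2^{1/10}$ when $k$ changes by one. Bound the
maxima by sums and use Young's convolution inequality, together with
$\sum_{k\ge0}2^{-k/10}<15$ and $\sum_{k\in\mathbb Z}2^{-|k|/10}<29$. This proves (P1).
Also $r_0(t)=\Gamma$, so $2^{-k}\Gamma\le r_k(t)\le\Gamma$.

\medskip\noindent\textbf{Step 2: Cells.}
Let $\pi_k(t)$ be a nearest point to $t$ in $T_k$. Group the points of $S$ according
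to $\pi_k(t)$ and to the integer $i\in\{0,\ldots,k\}$ for which
$2^{-i-1}\Gamma<r_k(t)\le2^{-i}\Gamma$. Give such a group $A$ the radius
$r(A)=2^{-i}\Gamma$. All its points satisfy $d_\phi(t,\pi_k(t))\le r(A)$, so (P2)
holds. This completes the additive case.

In the quadratic case we subdivide further. Let $U_m$ be the set of unit vectors
$(a-b)/\|a-b\|$ with $a\ne b$ in $T_m$. Define a seminorm by
\[
\|x\|_*=\max_m\max_{u\in U_m}2^{-m/2}|\langle u,x\rangle|,
\]
an empty maximum being zero. Lemma~\ref{lem:union} gives $\E\|g\|_*\le C$. A group $A$
at level $k$ lies in a Euclidean ball of radius $r(A)$. By (F3) it splits into at most
$\exp(C2^k)$ cells of $\|\cdot\|_*$-diameter at most $2^{-k/2}r(A)$. These cells keep
the radius of their group and form $\cA_k$. Property (P2) is preserved.

\medskip\noindent\textbf{Step 3: Inner products.}
In (P3) assume $j\le k$, write $x=s-t$ with $s,t\in A$, and let
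$m=\lceil(j+k)/2\rceil$. By (P1), the points $s$ and $t$ are within $2^{-(k-j)/5}r(A)$
of $\pi_m(s)$ and $\pi_m(t)$, respectively. The vector $\pi_m(s)-\pi_m(t)$ thus has
length at most $4r(A)$, and it is zero or parallel to an element of $U_m$. Hence
\begin{align*}
|\langle x,y\rangle|
&\le4r(A)\,2^{m/2}\|y\|_*+2\cdot2^{-(k-j)/5}r(A)\|y\|\\
&\le\bigl(4\cdot2^{(m-k)/2}+4\cdot2^{-(k-j)/5}\bigr)r(A)r(A').
\end{align*}
Finally, $2^{(m-k)/2}\le2^{1/4}2^{-(k-j)/4}$ and $4\cdot2^{1/4}+4<9$.
\end{proof}

\begin{corollary}[Bessel inequality across scales]\label{cor:bessel}
In the quadratic case, choose any $A_k\in\cA_k$ and $x_k\in A_k-A_k$. For all scalars
$c_k$ and all $v\in\R^d$,
\[
\Bigl\|\sum_kc_k\frac{x_k}{r(A_k)}\Bigr\|^2\le C\sum_kc_k^2,
\qquad
\sum_k\frac{\langle v,x_k\rangle^2}{r(A_k)^2}\le C\|v\|^2 .
\]
\end{corollary}

\begin{proof}
By (P3), the Gram matrix of the vectors $x_k/r(A_k)$ has absolute row sums at most
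$9\sum_{j\in\mathbb Z}2^{-|j|/5}$. This bounds its operator norm, which is the best
constant in both inequalities.
\end{proof}

\begin{corollary}[Cost of weak convexity]\label{cor:weak}
If $\rho<\infty$, then $W_n(T)\le CLQ_n(T)\sqrt{\log(2+\rho D/L)}$.
\end{corollary}

\begin{proof}
Apply the quadratic case with $S=T$, $e_k(t)=\dist(t,T_k)$ and $\Gamma=2Q_n(T)$.
Projecting each $T_k$ onto the convex hull of $T$, we may assume $e_k\le D$. Fix $t$.
The levels with $r_k(t)>D$, if any, form an initial segment $k\le k_*$. They contribute
at most $CLD2^{k_*/2}\le CL\Gamma$ to $\sum_k2^{k/2}\omega(e_k(t))$. By (P1) and
Cauchy--Schwarz, the other levels contribute at most
\[
L\sum_{k:\,r_k(t)\le D}2^{k/2}r_k(t)\min\Bigl\{1,\frac{\rho r_k(t)}L\Bigr\}
\le44L\Gamma\Bigl(\sum_{i\ge0}\min\Bigl\{1,\frac{2^{-2i/5}\rho D}L\Bigr\}^2\Bigr)^{1/2}.
\]
The last sum is at most $C\log(2+\rho D/L)$.
\end{proof}

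\section{Generalization Bound}

\subsection{Setup and assumptions}

Let $z_1,\ldots,z_n$ be independent with law $\mathcal D$. The loss $\ell(\theta;z)$
is measurable in $z$, and
\[
R(\theta)=\E_{z\sim\mathcal D}\,\ell(\theta;z),
\qquad
\widehat R_n(\theta)=\frac1n\sum_{i=1}^n\ell(\theta;z_i).
\]
The first assumption is taken from \citet{Ky2026a}.

\begin{assumption}[Centering and Fisher-Lipschitzness]\label{ass:lip}
For all $z$ and all $s,t\in T$, we have $\ell(0;z)=0$ and
$|\ell(s;z)-\ell(t;z)|\le L\|s-t\|_{G_0}$.
\end{assumption}

\begin{assumption}[Weak convexity]\label{ass:weak}
If $\rho<\infty$, then for every $z$ and $t\in T$ there is $v$ with
$\|v\|_{G_0^{-1}}\le L$ such that $f=\ell(\cdot\,;z)$ satisfies
\begin{equation}\label{eq:weak}
f(s)\ge f(t)+\langle v,s-t\rangle-\frac\rho2\|s-t\|_{G_0}^2
\qquad(s\in T).
\end{equation}
If $\rho=\infty$, nothing is required.
\end{assumption}

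\begin{remark}[Examples]
Restrictions to $T$ of convex $L$-Lipschitz functions on $\R^d$ satisfy
Assumption~\ref{ass:weak} with $\rho=0$. It also holds for a $C^2$ loss with
$\|\nabla\ell\|_{G_0^{-1}}\le L$ and $\nabla^2\ell\succeq-\rho G_0$ on a convex
neighborhood of $T$.
\end{remark}

\subsection{Main theorem}

\begin{theorem}[Multiscale generalization bound]\label{thm:upper}
Under Assumptions~\ref{ass:lip} and~\ref{ass:weak},
\[
\E\sup_{\theta\in T}|R(\theta)-\widehat R_n(\theta)|\le C\Psi_n(T).
\]
Let $B$ be the length of an interval containing all values of $\ell$; one may always
take $B=2LD$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\sup_{\theta\in T}|R(\theta)-\widehat R_n(\theta)|
\le
C\,\frac{LQ_n(T)+W_n(T)}{\sqrt n}
+B\min\Bigl\{1,\sqrt{\frac{\log(1/\delta)}{2n}}\Bigr\}.
\]
\end{theorem}

Since $T\subset T-T$, Lemma~\ref{lem:compare} shows that this implies \eqref{eq:ky}.

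\begin{proof}
\noindent\textbf{Step 1: Symmetrization.}
Fix the sample and write $f_i=\ell(\cdot\,;z_i)$. Let $v_i(t)$ be the vector from
Assumption~\ref{ass:weak}, with $v_i(t)=0$ if $\rho=\infty$. Use \eqref{eq:weak} when
$\rho\|t-s\|<L$ and the Lipschitz bound otherwise. This gives
\begin{equation}\label{eq:onesided}
f_i(t)-f_i(s)\le|\langle v_i(t),t-s\rangle|+\omega(\|t-s\|).
\end{equation}
With independent uniform signs $\sigma_i$, put
\[
X_t=\frac1n\sum_{i=1}^n\sigma_if_i(t),
\qquad
\Lambda^2=\sup_{t\in T}\frac1n\sum_{i=1}^n\|v_i(t)\|^2\le L^2 .
\]
By the symmetrization inequality, the expectation bound will follow from
\begin{equation}\label{eq:rad}
\E_\sigma\sup_{t\in T}|X_t|\le C\,\frac{\Lambda Q_n(T)+W_n(T)}{\sqrt n}.
\end{equation}
There are finitely many sign patterns, so it is enough to bound the supremum over an
arbitrary finite set $S\subset T$.

\medskip\noindent\textbf{Step 2: Sharing a subgradient between scales.}
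Choose an admissible sequence for which \eqref{eq:input} holds in the quadratic case
with $e_k(t)=\dist(t,T_k)$ and $\Gamma=2Q_n(T)$. Apply
Proposition~\ref{prop:partitions}, and let $A_k(t)$ be the cell of $\cA_k$ containing
$t$. Define
\[
a_k(t)=\Bigl(\frac1n\sum_{i=1}^n\max_{s\in A_k(t)}\langle v_i(t),t-s\rangle^2\Bigr)^{1/2}.
\]
For each $i$, apply Corollary~\ref{cor:bessel} to $v_i(t)$ and the maximizing vectors
$t-s$. Averaging over $i$ gives $\sum_ka_k(t)^2/r(A_k(t))^2\le C\Lambda^2$. By
Cauchy--Schwarz, (P1) and (P2),
\[
\sum_k2^{k/2}a_k(t)\le C\Lambda\Bigl(\sum_k2^kr(A_k(t))^2\Bigr)^{1/2}
\le C\Lambda Q_n(T).
\]
Choose a second admissible sequence $(T_k')$ that attains $W_n(T)$ within a factor
two. Set $\psi_k(t)=a_k(t)+\omega(\dist(t,T_k'))$. Then
\begin{equation}\label{eq:psi}
\sum_{k=0}^K2^{k/2}\psi_k(t)\le C\bigl(\Lambda Q_n(T)+W_n(T)\bigr)\qquad(t\in S).
\end{equation}

\medskip\noindent\textbf{Step 3: Choice of representatives.}
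Refine $\cA_k$ according to the nearest point in $T_k'$. The resulting partition
$\mathcal B_k$ has at most $\exp(C2^k)$ cells. Write
$d_n(s,t)^2=n^{-1}\sum_i(f_i(s)-f_i(t))^2$. Let $s,t$ lie in one cell of
$\mathcal B_k$. Using \eqref{eq:onesided} in both directions and then
\eqref{eq:quasi},
\[
d_n(s,t)\le a_k(s)+a_k(t)+\omega(\|s-t\|)\le2\psi_k(s)+2\psi_k(t).
\]
In each cell fix a point minimizing $\psi_k$, and let $p_k(t)$ be the point fixed in
the cell of $t$. This choice gives
\[
d_n(t,p_k(t))\le4\psi_k(t).
\]
Also, \eqref{eq:onesided} and Lemma~\ref{lem:compare} give
\[
d_n(p_0(t),0)\le2\Lambda D+\omega(D)\le4\bigl(\Lambda Q_n(T)+W_n(T)\bigr).
\]

\medskip\noindent\textbf{Step 4: Chaining and concentration.}
Put $p_{-1}(t)=0$. There are at most $\exp(C2^k)$ pairs $(p_{k-1}(t),p_k(t))$. By
Hoeffding's inequality, Lemma~\ref{lem:union} applies to the corresponding increments
$X_s-X_{s'}$, with scales $d_n(s,s')/\sqrt n$. For the remainder use the deterministic
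bound $|X_t-X_{p_K(t)}|\le d_n(t,p_K(t))$. Since $X_0=0$,
\[
|X_t|\le\frac M{\sqrt n}\Bigl(d_n(p_0(t),0)
+4\sum_{k=1}^K2^{k/2}\bigl(\psi_k(t)+\psi_{k-1}(t)\bigr)\Bigr)+4\psi_K(t).
\]
Now $\E M\le C$ and $2^K>n/2$, so \eqref{eq:psi} yields \eqref{eq:rad}.

The uniform gap is at most $B$, and replacing one observation moves it by at most
$B/n$. McDiarmid's inequality gives the high-probability bound.
\end{proof}

\begin{remark}[Empirical Fisher form]
The proof of \eqref{eq:rad} uses only \eqref{eq:onesided} and $f_i(0)=0$. Consider a
centered, integrable negative log-likelihood that is convex and differentiable on a
convex neighborhood of $T$. Taking $v_i=\nabla f_i$ and $\omega=0$ gives
\[
\E\sup_{\theta\in T}|R(\theta)-\widehat R_n(\theta)|
\le\frac{CQ_n(T)}{\sqrt n}\;
\E\sup_{\theta\in T}\sqrt{\Tr\bigl(G_0^{-1}\widehat G_n(\theta)\bigr)},
\]
where $\widehat G_n(\theta)=n^{-1}\sum_i\nabla f_i(\theta)\nabla f_i(\theta)^\top$. No
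almost sure bound on the loss or its gradient is needed.
\end{remark}

\subsection{Tightness for Every Parameter Set}\label{sec:tight}

An \emph{estimator} is any rule $\widetilde R_n$ that maps a sample to a real function
on $T$. It may depend on the loss and on all parameters other than $\mathcal D$.

\begin{theorem}[Minimax lower bound]\label{thm:lower}
Fix any $G_0$, $T$, $n\ge1$, $L>0$, $\rho\in[0,\infty]$ and $\delta\in(0,1/16]$. There
is a loss on a finite sample space that satisfies Assumptions~\ref{ass:lip}
and~\ref{ass:weak}, takes values in $[0,LD]$, and has the following property. For every
estimator $\widetilde R_n$ there is a law $\mathcal D$ under which, with probability
greater than $\delta$,
\[
\sup_{\theta\in T}|R(\theta)-\widetilde R_n(\theta)|
\ge c\Bigl(\Psi_n(T)+LD\min\Bigl\{1,\sqrt{\frac{\log(1/\delta)}n}\Bigr\}\Bigr).
\]
\end{theorem}

Appendix~\ref{app:lower} contains the proof.

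\begin{remark}[Consequences]
Theorems~\ref{thm:upper} and~\ref{thm:lower} determine the minimax error under
Assumptions~\ref{ass:lip} and~\ref{ass:weak} up to universal constants, and the
empirical risk attains it. By Lemma~\ref{lem:compare}, the width term of \eqref{eq:ky}
has the optimal order on every $T$ when $\rho=\infty$ and $n\ge d$. By
Corollary~\ref{cor:weak}, the optimal term is instead $LQ_n(T)/\sqrt n$ whenever
$\rho\le L/D$.
\end{remark}

\subsection{Minimax Rates on Euclidean Balls}

\begin{theorem}[Trace and weak trace]\label{thm:ball}
Let $\lambda_1\ge\cdots\ge\lambda_d$ be the eigenvalues of $G_0$, and set
$\lambda_j=0$ for $j>d$. For $T=rB_2^d$,
\[
\Psi_n(T)\asymp\frac{Lr}{\sqrt n}\times
\begin{cases}
\bigl(\max_{j\le n}j\lambda_j\bigr)^{1/2},&0\le\rho\le L/D,\\[4pt]
\bigl(\sum_{j\le n}\lambda_j\bigr)^{1/2},&\rho=\infty.
\end{cases}
\]
\end{theorem}

\begin{proof}
After rescaling, $T$ is an ellipsoid $\mathcal E$ with semiaxes
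$a_j=r\sqrt{\lambda_j}$. By Corollary~\ref{cor:weak} and Lemma~\ref{lem:compare}, it
suffices to evaluate $Q_n(\mathcal E)$, and $W_n(\mathcal E)$ for $\rho=\infty$.

Let $\mathcal E_n\subset\mathcal E$ be the projection onto the first $\min\{n,d\}$
axes. Every point of $\mathcal E$ is within $a_n$ of $\mathcal E_n$, and
$w(\mathcal E_n)\asymp(\sum_{j\le n}a_j^2)^{1/2}$ \citep[Section~5.4]{Ky2026a}.
Applying (F2) and (F1) to $\mathcal E_n$ gives
\[
Q_n(\mathcal E)\le C\max_{j\le n}\sqrt j\,a_j+C\sqrt n\,a_n,
\qquad
W_n(\mathcal E)\le CL\Bigl(\sum_{j\le n}a_j^2\Bigr)^{1/2}+CL\sqrt n\,a_n .
\]
In each bound the first term dominates the second.

Conversely, Lemma~\ref{lem:compare} gives
$W_n(\mathcal E)\ge W_n(\mathcal E_n)\ge cLw(\mathcal E_n)$. Next, fix
$j\le\min\{n,d\}$ and let $k=\lfloor\log_2j\rfloor\le K$. The set $\mathcal E$ contains
a $j$-dimensional ball of radius $a_j$, and $|T_k|\le2^j$. Comparing $j$-dimensional
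volumes, some point of this ball is at distance at least $a_j/2$ from $T_k$. Thus
$Q_n(\mathcal E)\ge2^{k/2}a_j/2\ge\sqrt{j/8}\,a_j$.
\end{proof}

\begin{example}[Power-law spectra]\label{ex:power}
Take $L=r=1$ and $\lambda_j=1/j$. For all $n\ge d\ge2$, the width term of
\eqref{eq:ky} has order $\sqrt{(\log d)/n}$. This is optimal for general losses, but
convex losses have the dimension-free rate $1/\sqrt n$.

If instead $\lambda_j=j^{-1/2}$ and $n\le d$, the width term has order
$d^{1/4}/\sqrt n$. The minimax rate is $n^{-1/4}$ for every $\rho$, including
$\rho=\infty$.
\end{example}

\section{Discussion}

\subsection{Complexity Depends on the Curvature of the Loss}

The Fisher metric fixes the sizes $2^{k/2}\dist(t,T_k)$ of the scales of $T$. The
sample size decides which scales matter, and the curvature of the loss decides how
they combine. Their $\ell_1$ norm governs general Lipschitz losses, and their $\ell_2$
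norm governs convex ones. On an isotropic ball a single scale dominates, which explains
why \citet{Feldman2016} found no benefit from convexity there. In general the benefit
is at most a factor of order $\sqrt{\log(2n)}$, by Lemma~\ref{lem:compare}. The
spectrum $\lambda_j=1/j$ with $d=n$ attains this factor.

\subsection{Limitations and Future Directions}

\textbf{Worst-case losses.}
The lower bound concerns the hardest loss in the class. A particular model can be
easier. For example, scalar contraction \citep[Theorem~4.12]{LedouxTalagrand1991} can
give smaller bounds for losses that depend on $\theta$ through one linear form.

\textbf{Small range.}
Our hard losses take values in $[0,LD]$. We do not determine the minimax rate under an
additional range constraint $B\ll LD$.

\textbf{Fixed base point.}
The metric is frozen at $G_0$, and Proposition~\ref{prop:partitions} uses its inner
product. We leave open the analogous problem for geodesically convex losses on a
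curved statistical manifold.

\appendix

\section{Proofs for Section~\ref{sec:tight}}\label{app:lower}

We work in either the quadratic or the additive case. For $S\subset T$, write
\[
\gamma(S)=\inf_{(T_k)}\sup_{t\in S}
\bigl\|\bigl(2^{k/2}\phi(\dist(t,T_k))\bigr)_k\bigr\|_\beta .
\]
Thus $\gamma(T)$ equals $Q_n(T)$ or $W_n(T)$, and it is positive. Correspondingly, put
$H=LQ_n(T)$ or $H=W_n(T)$. Since $\phi$ is Lipschitz and $K$ is finite, a sufficiently
fine finite net $S\subset T$ satisfies $\gamma(S)\ge\gamma(T)/2$. Fix such an $S$, and
let $u_k=2^{-2^k}$.

Let $\mathcal F$ be the class of $L$-Lipschitz functions on $\R^d$ that have the
property required in Assumption~\ref{ass:weak}. It contains all convex $L$-Lipschitz
functions. It is closed under adding constants and under averages. It is also closed
under finite maxima: at each point, use the vector $v$ of a function attaining the
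maximum.

\subsection{A Balanced Measure}

\begin{lemma}\label{lem:measure}
There are a probability measure $\mu$ on $S$, an admissible sequence $(T_k)$, functions
$e_k:S\to[0,4\phi(D)]$ and a number $\Gamma\ge\gamma(S)$ that satisfy \eqref{eq:input},
such that
\begin{align}
\bigl\|(2^{k/2}e_k(t))_k\bigr\|_\beta&=\Gamma
&&(t\in\operatorname{supp}\mu),\label{eq:balanced}\\
\mu\{s:d_\phi(s,t)<e_k(t)/4\}&\le2u_k
&&(t\in S,\ 1\le k\le K).\label{eq:smallball}
\end{align}
\end{lemma}

\begin{proof}
For a probability measure $\mu$ on $S$ and $u\in(0,1]$, let $\chi(t,u)$ be the least
$r\ge0$ with $\mu\{s:d_\phi(s,t)\le r\}\ge u$. Put
\[
e_0(t)=4\phi(D),\qquad
e_k(t)=\frac4{u_k}\int_{u_k}^{2u_k}\chi(t,u)\,du\quad(k\ge1),
\]
and $\Phi(\mu,t)=\|(2^{k/2}e_k(t))_k\|_\beta$. The step function $\chi(t,\cdot)$ has
fixed step heights, and its breakpoints are continuous in $\mu$. So $\Phi$ is
continuous in $\mu$. Associate with $\mu$ the set of probability measures supported on
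the maximizers of $\Phi(\mu,\cdot)$. This correspondence has nonempty convex values and
a closed graph, so it has a fixed point $\mu$ by Kakutani's theorem. With
$\Gamma=\max_t\Phi(\mu,t)$ we obtain \eqref{eq:balanced}.

For $k\ge1$ we have $\chi(t,u_k)\le e_k(t)/4\le\chi(t,2u_k)$. The second inequality
gives \eqref{eq:smallball}. By the first, each ball
$\{s\in S:d_\phi(s,t)\le e_k(t)/4\}$ has mass at least $u_k$. Scan these balls by
increasing radius, and keep each one that is disjoint from those already kept. The kept
centers form a set $T_k$ with $|T_k|\le1/u_k$. Every ball meets a kept ball of no
larger radius, so $\phi(\dist(t,T_k))\le e_k(t)$. Let $T_0$ consist of any one point of
$S$. Then \eqref{eq:input} holds, and it implies $\Gamma\ge\gamma(S)$.
\end{proof}

\subsection{A Tree with Exposed Leaves}

\begin{lemma}\label{lem:tree}
There is a universal $C_0$ such that the following holds if $\gamma(T)\ge C_0\phi(D)$.
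There is a finite rooted tree whose leaves are distinct points of $T$. Each internal
node $V$ has an integer level $k(V)\in[5,K]$ and a height $h(V)>0$, and each leaf $t$
has a function $P_t\in\mathcal F$, such that:
\begin{itemize}
\item[(a)] The node $V$ has at least $2^{2^{k(V)}/4}$ children. Along each branch,
levels strictly increase and heights decrease by a factor of at least two.
\item[(b)] We have $P_t(t)=0$. If $V$ is the last common ancestor of leaves $s\ne t$,
then $P_t(s)\le-4h(V)$.
\item[(c)] Along each branch, $\sum_V2^{k(V)/2}h(V)\ge cH$.
\end{itemize}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:measure} and then Proposition~\ref{prop:partitions}. Fix an
integer $q\ge1$ with $C_12^{-q}\le1/16$, so that $|\cA_{k-q}|\le u_k^{-1/16}$. Put
$\kappa=2^{-q}/14400$. Let $p\ge\max\{q,10\}$ be a large integer. Every condition
imposed on $p$ below depends only on $\kappa$, so $p$ is universal. Set
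$C_0=80\cdot2^{p/2}$. Then $\Gamma\ge\gamma(T)/2\ge40\cdot2^{p/2}\phi(D)$.

\medskip\noindent\textbf{Step 1: Selecting levels.}
Call $k$ \emph{tight} at $t$ if $e_k(t)\ge r_k(t)/200$. Consider the sequence in
\eqref{eq:balanced}. Its restriction to the levels that are not tight has norm at most
$44\Gamma/200<\Gamma/4$. Its restriction to $k<p$ has norm at most
$10\cdot2^{p/2}\phi(D)\le\Gamma/4$. The tight levels $k\ge p$ therefore carry norm at
least $\Gamma/2$. Split them into residue classes modulo $p$. There are then a set
$S'\subset\operatorname{supp}\mu$ with $\mu(S')\ge1/p$ and one residue class
$\mathcal K$ of $\{p,\ldots,K\}$ such that
\begin{equation}\label{eq:tight}
\bigl\|(2^{k/2}e_k(t))_{k\in\mathcal K,\ k\text{ tight at }t}\bigr\|_\beta
\ge\frac\Gamma{2p}\qquad(t\in S').
\end{equation}
Suppose that $k\in\mathcal K$ is tight at $t\in A\in\cA_{k-q}$. Then
$r(A)\le2^{q+1}r_k(t)\le400\cdot2^qe_k(t)$, and \eqref{eq:smallball} gives
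\begin{equation}\label{eq:light}
\mu\{s:d_\phi(s,t)<9\kappa r(A)\}\le2u_k .
\end{equation}

\medskip\noindent\textbf{Step 2: Growing the tree.}
Fix a point $x_A$ in each cell $A$. We run through $k\in\mathcal K$ in increasing
order, starting with the single set $S'$. Every set that enters level $k$ will have
mass at least $u_k^{1/4}$. This holds at the start because $1/p\ge u_p^{1/4}$.

Split an entering set according to the cell $A\in\cA_{k-q}$ containing $t$, and
according to whether $k$ is tight at $t$. In the quadratic case, split also according
to the integer part of $2\|t-x_A\|^2/(\kappa r(A))^2$. For large $p$, the number of
parts is at most $2(8\kappa^{-2}+1)u_k^{-1/16}\le u_k^{-1/4}$. Keep only a heaviest
part $V$, so that $\mu(V)\ge u_k^{1/2}$.

If $k$ is not tight on $V$, pass $V$ to the next level; note that
$u_k^{1/2}\ge u_{k+p}^{1/4}$. Otherwise declare $V$ an internal node. Put $k(V)=k$,
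$r(V)=r(A)$ and $x_V=x_A$, where $V\subset A\in\cA_{k-q}$. Cut $V$ into pieces as
follows.
\begin{itemize}
\item If $k+p>K$, the pieces are the singletons of $V$.
\item If $k+p\le K$, intersect $V$ with the cells of $\cA_{k+p-q}$, and discard the
intersections of mass less than $u_{k+p}^{1/4}$. The discarded mass is at most
$u_{k+p}^{3/16}\le u_k^{1/2}/2$. By (P1) and (P2), each piece has $d_\phi$-diameter at
most $8\cdot2^{-2p/5}r(V)$, which is at most $\kappa r(V)$ for large $p$.
\end{itemize}
Select a maximal family of pieces at mutual $d_\phi$-distance at least $\kappa r(V)$,
and mark one point in each. By maximality and the triangle inequality for
$\sqrt{d_\phi}$, every point of every piece is at $d_\phi$-distance less than
$9\kappa r(V)$ from a marked point. By \eqref{eq:light}, the number of selected pieces
is at least
\[
\frac{u_k^{1/2}/2}{2u_k}\ge u_k^{-1/4}=2^{2^k/4}.
\]
Pass each selected piece to the next level.

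After the last level, choose one point from each surviving set. These points are the
leaves. Each selected piece of a node $V$ leads, possibly after some shrinking, to
exactly one further node or leaf, which we call a child of $V$.

\medskip\noindent\textbf{Step 3: Weights along a branch.}
Put $y(V)=2^{k(V)/2}r(V)$. A leaf $t$ has exactly one ancestor $V$ for each
$k\in\mathcal K$ that is tight at $t$, and
$e_k(t)\le r_{k-q}(t)\le r(V)\le2r_{k-q}(t)$. By \eqref{eq:tight} and (P1), the
ancestors $V,V'$ of $t$ satisfy
\begin{equation}\label{eq:y}
\frac\Gamma{2p}\le\|(y(V))_V\|_\beta\le88\cdot2^{q/2}\Gamma,
\qquad
y(V')\le2\cdot2^{|k(V')-k(V)|/10}\,y(V).
\end{equation}
We will take $h(V)$ to be a fixed multiple of $2^{-k(V)/2}y(V)^\beta$. The ratio of
consecutive heights is then at most $4\cdot2^{-3p/10}\le1/2$, which completes (a).

\medskip\noindent\textbf{Step 4: The additive case.}
If $\rho=\infty$, let $J(x)=L\|x\|$. Otherwise let $J$ be the Huber function, equal to
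$\rho\|x\|^2/2$ for $\|x\|\le L/\rho$ and to $L\|x\|-L^2/(2\rho)$ elsewhere. Its
gradient is the projection of $\rho x$ onto $LB_2^d$, so the gradient is bounded by $L$
and is $\rho$-Lipschitz. In either case $P_t(x)=-J(x-t)$ belongs to $\mathcal F$, and
$J(x)\ge\omega(\|x\|)/2$.

Leaves $s,t$ with last common ancestor $V$ satisfy $\omega(\|s-t\|)\ge\kappa r(V)$. So
(b) holds with $h(V)=\kappa r(V)/8$, and (c) follows from \eqref{eq:y}.

\medskip\noindent\textbf{Step 5: The quadratic case.}
For a leaf $t$, sum over its ancestors to form
\[
v(t)=\sum_V2^{k(V)/2}(t-x_V).
\]
Corollary~\ref{cor:bessel} and \eqref{eq:y} give $\|v(t)\|\le C_2\Gamma$ with $C_2$
universal. Let $V$ be the last common ancestor of $t$ and another leaf $s$. By Step~2,
$\|t-s\|\ge\kappa r(V)$, and the squared distances of $s$ and $t$ from $x_V$ differ by
at most $\kappa^2r(V)^2/2$. Therefore
\[
\langle t-x_V,t-s\rangle
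=\tfrac12\bigl(\|t-s\|^2+\|t-x_V\|^2-\|s-x_V\|^2\bigr)
\ge\tfrac14\kappa^2r(V)^2 .
\]
For any other ancestor $V'$ of $t$, (P3) and \eqref{eq:y} give
\[
2^{k(V')/2}|\langle t-x_{V'},t-s\rangle|
\le18\cdot2^{-|k(V')-k(V)|/10}\,y(V)r(V).
\]
The levels differ by nonzero multiples of $p$. So, for large $p$,
\[
\langle v(t),t-s\rangle
\ge\Bigl(\frac{\kappa^2}4-36\sum_{i\ge1}2^{-ip/10}\Bigr)y(V)r(V)
\ge\frac{\kappa^2}8\,y(V)r(V).
\]
Thus (b) holds with
\[
P_t(x)=\frac{L\langle v(t),x-t\rangle}{C_2\Gamma},
\qquad
h(V)=\frac{L\kappa^2\,y(V)r(V)}{32\,C_2\Gamma}.
\]
The function $P_t$ is affine and $L$-Lipschitz, so it lies in $\mathcal F$. By
\eqref{eq:y}, the sum in (c) equals
$L\kappa^2\sum_Vy(V)^2/(32C_2\Gamma)\ge cL\Gamma$.
\end{proof}

\subsection{From the Tree to the Minimax Bound}

We use a standard Bayesian reduction. Draw $b$ from a prior on a finite set, and draw
the sample from a law $\mathcal D_b$ with risk $R_b$. Then draw $b'$ from the
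posterior, conditionally independently of $b$ given the sample. The sample has the same
joint law with $b'$ as with $b$. Suppose that
\begin{equation}\label{eq:bayes}
\Pr\Bigl(\sup_T|R_b-R_{b'}|\ge2\varepsilon\Bigr)\ge2\alpha .
\end{equation}
By the triangle inequality, every estimator then has uniform error at least
$\varepsilon$ with probability at least $\alpha$ under some $\mathcal D_b$.

The next lemma is a form of Le Cam's affinity bound.

\begin{lemma}\label{lem:coin}
Let $0<m\le n$ and $\tau=\sqrt{m/(2n)}$. Let $b$ be uniform on $\{-\tau,\tau\}$, and
let the sample consist of $n$ independent signs of mean $b$. Each of the events
$b-b'=2\tau$ and $b-b'=-2\tau$ has probability at least $2^{-m}/4$.
\end{lemma}

\begin{proof}
Let $\nu_+,\nu_-$ be the two mass functions of the sample. Each event has probability
\[
\frac12\sum_x\frac{\nu_+(x)\nu_-(x)}{\nu_+(x)+\nu_-(x)}
\ge\frac14\Bigl(\sum_x\sqrt{\nu_+(x)\nu_-(x)}\Bigr)^2=\frac14(1-\tau^2)^n,
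\]
by Cauchy--Schwarz. Now use $1-u\ge4^{-u}$ for $0\le u\le1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Given functions $f_z\in\mathcal F$, define
\begin{equation}\label{eq:loss}
\ell(x;z)=\tfrac12\bigl(f_z(x)-f_z(0)+L\|x\|\bigr).
\end{equation}
This loss satisfies both assumptions and takes values in $[0,LD]$ on $T$. The claimed
bound is a sum of three terms. It suffices to give an example for each term and to use
the example of the largest one.

\medskip\noindent\textbf{Step 1: The confidence term.}
Choose $t_*\in T$ with $\|t_*\|\ge D/2$. For $z\in\{-1,1\}$ let
$f_z(x)=zL\langle t_*,x\rangle/\|t_*\|$. Use the prior of Lemma~\ref{lem:coin} with
$m=\min\{n,\log_2(1/(8\delta))\}$. The event $b\ne b'$ has probability at least
$2^{-m}/2\ge4\delta$, and on it $|R_b(t_*)-R_{b'}(t_*)|\ge\tau LD/2$. So
\eqref{eq:bayes} holds with $\varepsilon=\tau LD/4$ and $\alpha=2\delta$. Since
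$\delta\le1/16$, we have $\log_2(1/(8\delta))\ge\frac14\log_2(1/\delta)$. This gives
the confidence term.

That term is at least $LD/\sqrt n$. Hence it also accounts for $H/\sqrt n$ whenever
$\gamma(T)<C_0\phi(D)$, because then $H\le C_0LD$. If $\rho=0$, then $W_n(T)=0$ and the
additive case is not needed. In all remaining cases, take the tree of
Lemma~\ref{lem:tree}.

\medskip\noindent\textbf{Step 2: The loss on the tree.}
An observation $z=(z_e)$ assigns a sign to each edge of the tree. For an edge $e$ from
$V$ to one of its children, put $h_e=h(V)$. For a leaf $t$, let $E(t)$ be the set of
edges on its branch. Define
\[
\xi_z(t)=\sum_{e\in E(t)}h_ez_e,
\qquad
f_z(x)=\max_{t\text{ leaf}}\bigl(\xi_z(t)+P_t(x)\bigr).
\]
Then $f_z\in\mathcal F$. If leaves $s\ne t$ have last common ancestor $V$, property (a)
gives $|\xi_z(t)-\xi_z(s)|\le4h(V)$. By (b), $\xi_z(t)+P_t(s)\le\xi_z(s)$. Hence
$f_z(s)=\xi_z(s)$ at every leaf $s$.

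\medskip\noindent\textbf{Step 3: Two posterior draws.}
For an edge $e$ from $V$ to a child, put $m_e=2^{k(V)}/16$ and
$\tau_e=\sqrt{m_e/(2n)}$. Note that $m_e$ is an integer with $2\le m_e\le n$. Let the
$b_e$ be independent and uniform on $\{-\tau_e,\tau_e\}$. Under $\mathcal D_b$, the
signs $z_e$ are independent with means $b_e$. The posterior is a product measure, so
the pairs $(b_e,b_e')$ are independent.

Starting at the root, repeatedly follow the first outgoing edge with
$b_e-b_e'=2\tau_e$. A node with parameter $m=2^{k(V)}/16$ has at least $16^m$ outgoing
edges, and their variables are independent of the earlier choices. By
Lemma~\ref{lem:coin}, the conditional probability of finding no suitable edge is at
most $\exp(-8^m/4)$. The values of $m$ strictly increase along a branch and start at
$2$ or more. So the search fails with probability at most
$\sum_{m\ge2}\exp(-8^m/4)<1/4$. The same holds with the opposite sign.

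With probability at least $1/2$, there are therefore leaves $t_+$ and $t_-$ such that
$b_e-b_e'=\pm2\tau_e$ for all $e\in E(t_\pm)$. By \eqref{eq:loss} and Step~2, at any
leaf $t$ the difference $R_b(t)-R_{b'}(t)$ equals
$\frac12\sum_{e\in E(t)}h_e(b_e-b_e')$ plus a term independent of $t$. Property (c) now
gives
\[
(R_b-R_{b'})(t_+)-(R_b-R_{b'})(t_-)
=\sum_{e\in E(t_+)}h_e\tau_e+\sum_{e\in E(t_-)}h_e\tau_e
\ge\frac{cH}{\sqrt n}.
\]
Thus \eqref{eq:bayes} holds with $\varepsilon=cH/(4\sqrt n)$ and $\alpha=1/4>\delta$.
The quadratic and additive cases give the terms $LQ_n(T)/\sqrt n$ and $W_n(T)/\sqrt n$,
respectively.
\end{proof}

\end{document}
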